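\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\title{The Diffusion of Responsibility and Blame:\\
A Kahn--Kalai--Linial Theorem at Every Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A voter has degree of responsibility $1/k$ for an outcome, in the sense of
Chockler and Halpern, if $k-1$ other votes must change before the outcome
depends on hers. We ask how small a voting rule can make the responsibility of
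all its voters at once. Suppose that $n$ voters vote independently and
uniformly, and that each of two outcomes has constant probability. We prove
that, for every $k\le\sqrt n$, some voter has degree of responsibility at least
$1/k$ with probability $\Omega\big(\frac{k^2}{n}\log\frac{en}{k^2}\big)$. This
is optimal for every $k$. The case $k=1$ is the theorem of Kahn, Kalai, and
Linial. We then consider blame, which is expected responsibility. Majority rule
gives each voter blame $\Theta(\log n/\sqrt n)$, and no rule with a constant
correlation with the popular vote does asymptotically better. Other rules do:
blame $O(\sqrt{\log n/n})$ can be achieved, although $O(1/\sqrt n)$ cannot.
\end{abstract}

\section{Introduction}

One reason for deciding things in groups is that no member then has to bear
much of the responsibility. Chockler and Halpern (2004) made this quantitative.
Building on the definition of causality of Halpern and Pearl (2001), they
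assign a cause \emph{degree of responsibility} $1/(N+1)$ if $N$ other changes
are needed before the outcome depends on it. They define \emph{degree of blame}
as the expectation of this quantity over the agent's uncertainty. For example,
a member of the majority in a 5--4 decision has degree of responsibility 1,
while a member of the majority in a 9--0 decision has degree of responsibility
$1/5$. They also propose the notion as a measure of fault tolerance: a robust
system is one in which every component has low responsibility.

These definitions raise a question of design. If we may choose the rule that
turns individual actions into an outcome, how diffuse can we make
responsibility? With outside help, the answer is easy. In the firing squad that
Chockler and Halpern discuss, a lottery decides which of $n$ rifles is loaded,
and each marksman has blame $1/n$. We are interested in the case where there is
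no outside lottery, so that the outcome is determined by the independent
actions of the agents.

For degree of responsibility 1, the answer is a central result of the analysis
of Boolean functions. The probability that a voter is critical is her Banzhaf
(1965) power, or \emph{influence}. Under majority rule it is of order
$1/\sqrt n$ (Penrose 1946). Ben-Or and Linial (1985) reduced it to
$O(\log n/n)$ with their ``tribes'' rule, and Kahn, Kalai, and Linial (1988;
KKL from now on) proved that no balanced rule does better. But influence treats
a voter who is one change away from being critical just like a voter whose
ballot is never read. Under the tribes rule, every voter is typically within
$O(\log n)$ changes of being critical. Under majority rule, she is typically
about $\sqrt n$ changes away.

Our main result determines the tradeoff at every degree of responsibility. For
independent fair votes and any rule whose two outcomes have constant
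probability, and for every $k\le\sqrt n$,
\[
\max_i\ \Pr\Big[\text{voter $i$ has degree of responsibility}\ge\frac1k\Big]
=\Omega\Big(\frac{k^2}{n}\log\frac{en}{k^2}\Big).
\]
For each $k$ there is a monotone rule that attains this bound up to a constant
factor. In fact, we prove a stronger inequality, which for $k=1$ is that of
Talagrand (1994), and which applies to arbitrary independent ballots. It
implies that under any rule with two equally likely outcomes, however elaborate
the ballots, one fixed voter is within $48\sqrt n$ changes of being critical
more than half the time.

These results do not follow from the KKL theorem together with isoperimetry. A
set of measure $\log n/n$ may be a Hamming ball, the extremal case in the
theorem of Harper (1966). Its $k$-neighborhood is then larger by only a
constant factor for all $k\le\sqrt{n/\log n}$, whereas we need a factor of
about $k^2$. The additional fact that we use is specific to criticality:
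\emph{only a voter who is nearly critical can affect whether another voter is
nearly critical.} The closest extensions of the KKL theorem that we know of go
in other directions. Bourgain et al.\ (1992) treat general product spaces, and
Przyby{\l}owski (2024) treats the joint influence of a set of variables of
fixed size. Neither concerns the distance to criticality.

We then turn to blame, which combines all the scales. Majority rule gives each
voter blame $\Theta(\log n/\sqrt n)$. We show that this is optimal, up to a
constant factor, among rules that agree with the popular vote with probability
at least $1/2+\varepsilon$. It is not optimal among all rules. If the voters are
divided into about $\log n\log\log n$ districts and the most lopsided district
decides, then every voter has blame $O(\sqrt{\log n/n})$. On the other hand,
some voter always has blame $\Omega(\sqrt{\log\log n/n})$. We do not close the
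gap between these last two bounds.

Section~\ref{sec:models} recalls the definitions and specializes them to
voting. Section~\ref{sec:resp} proves the main theorem and shows that it is
tight. Section~\ref{sec:blame} contains the results on blame, and
Section~\ref{sec:discussion} discusses their scope.

\section{Voting Models: A Review}\label{sec:models}

Voter $i$ chooses a ballot from a finite set $\Omega_i$ with at least two
elements. A \emph{profile} is a point of
$\Omega=\Omega_1\times\dots\times\Omega_n$, and a \emph{rule} is a function
$f:\Omega\to\{0,1\}$. We write $\dist$ for Hamming distance, and $x\sim_j x'$ if
$x$ and $x'$ agree outside coordinate $j$.

The causal model $M_f$ has exogenous variables $U_1,\dots,U_n$, endogenous
variables $X_1,\dots,X_n,O$, and equations $X_i=U_i$ and $O=f(X_1,\dots,X_n)$.
A context is thus a profile. Models of this form also underlie the use of
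responsibility in verification (Chockler, Halpern, and Kupferman 2008) and in
databases (Meliou et al.\ 2010).

We use the same definition of causality as Chockler and Halpern. A true event
$X=x$ is a \emph{cause} of a true event $\varphi$ if there are a set $\vec W$
of endogenous variables other than $X$ and values $x'$, $\vec w'$ such that
\begin{itemize}
\item[(a)] setting $X$ to $x'$ and $\vec W$ to $\vec w'$ makes $\varphi$ false;
\item[(b)] setting $X$ to $x$ and $\vec W$ to $\vec w'$ leaves $\varphi$ true,
even if any set of variables outside $\vec W$ is reset to its actual values.
\end{itemize}
The \emph{degree of responsibility} of a cause is $1/(N+1)$, where $N$ is the
least possible number of variables to which $\vec w'$ gives a non-actual value.
An event that is not a cause has degree of responsibility 0. We write $r_i(x)$
for the degree of responsibility of $X_i=x_i$ for $O=f(x)$ in context $x$.

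The \emph{degree of blame} of casting ballot $a$ for outcome $o$ is the
expected degree of responsibility of $X_i=a$ for $O=o$ once $X_i$ has been set
to $a$. Throughout, expectations are taken with respect to a product
distribution on $\Omega$ in which every ballot has probability at least
$\pi>0$. Summing the degree of blame over the two outcomes and averaging over
the voter's own ballot gives
\[
B_i=\E\, r_i ,
\]
which we call the \emph{blame of voter $i$}. We say that the votes are
\emph{fair} if $\Omega=\{-1,1\}^n$ with the uniform distribution; we then take
$\pi=1/2$.

\begin{definition}[Distance to criticality]
Voter $i$ is \emph{critical} at $y$ if $f(y')\ne f(y)$ for some $y'\sim_i y$.
Let $d_i(x)$ be the distance from $x$ to the nearest profile at which $i$ is
critical, or $\infty$ if there is none. For an integer $k\ge0$, let
\begin{align*}
R_k(x)&=\{i: d_i(x)<k\}, & p_i(k)&=\Pr[i\in R_k],\\
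S(k)&=\textstyle\sum_i p_i(k)=\E|R_k|, & \beta(k)&=\Pr[R_k\ne\emptyset].
\end{align*}
\end{definition}

Note that $p_i(1)$ is the influence of voter $i$. The distance $d_i(x)$ does not
depend on $x_i$, and it changes by at most 1 when one ballot changes.

\begin{lemma}\label{lem:translate}
For every voter $i$ and every $k\ge1$,
\[
\pi\,p_i(k)\le\Pr[r_i\ge 1/k]\le p_i(k)
\quad\text{and}\quad
\pi\,\E\frac1{1+d_i}\le B_i\le\E\frac1{1+d_i}.
\]
\end{lemma}

\begin{proof}
Conditions (a) and (b) cannot both hold if $O\in\vec W$. So a contingency is
just a profile $y$ with $y_i=x_i$, and it involves $\dist(x,y)$ changes.
Resetting ballots outside $\vec W$ has no effect, and resetting $O$ makes
$\varphi$ true. Hence (b) says that $f(y)=f(x)$, and (a) then says that $i$ is
critical at $y$. It follows that $r_i(x)\le1/(1+d_i(x))$.

It remains to show that, whatever the other ballots are, equality holds for some
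value of $x_i$. This is clear if $d_i(x)$ is $0$ or $\infty$. Otherwise $f(x)$
does not depend on $x_i$. Take a nearest $y$ at which $i$ is critical, and give
$x_i$ and $y_i$ a common value for which $f(y)=f(x)$.
\end{proof}

\begin{example}\label{ex:majority}
Consider majority rule with fair votes and $n$ odd. Here
$d_i(x)=\frac12|\sum_{j\ne i}x_j|$. Each value of $d_i$ has probability
$O(1/\sqrt n)$, and each value up to $\sqrt n$ has probability
$\Theta(1/\sqrt n)$. Thus $p_i(k)=\Theta(k/\sqrt n)$ for $1\le k\le\sqrt n$, and
$B_i=\Theta(\log n/\sqrt n)$.
\end{example}

\section{Criticality and Responsibility}\label{sec:resp}

The proof of the main theorem distinguishes two cases. If most profiles are far
from a change of outcome, then $f$ can be replaced by a function that varies
slowly. If not, then most profiles have nearly critical voters, and we divide
one unit among those voters in shares that vary slowly. In both cases, only
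nearly critical voters affect the functions that we construct. A covariance
bound then shows that there must be many such voters.

\subsection{Criticality}

\begin{lemma}\label{lem:local}
If $x\sim_j x'$ and $d_i(x)<d_i(x')$, then $d_j(x)=d_j(x')\le d_i(x)+1$. In
particular, if $x\sim_j x'$ and $R_t(x)\ne R_t(x')$, then $d_j(x)\le t$.
\end{lemma}

\begin{proof}
Clearly $i\ne j$. Let $y$ be a profile at distance $d_i(x)$ from $x$ at which
$i$ is critical. We have $y_j=x_j$, since otherwise $\dist(x',y)\le d_i(x)$. Let
$y'$ be obtained from $y$ by setting ballot $j$ to $x'_j$. Then
$\dist(x',y')=d_i(x)<d_i(x')$, so $i$ is not critical at $y'$.

Thus, as a function of ballot $i$, the outcome is nonconstant at $y$ and
constant at $y'$. For some value of ballot $i$, the two outcomes therefore
differ. This gives a profile within distance $d_i(x)+1$ of $x$ at which $j$ is
critical. For the last claim, note that $R_t(x)\ne R_t(x')$ implies
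$\{d_i(x),d_i(x')\}=\{t-1,t\}$ for some $i$.
\end{proof}

The next lemma handles the first case.

\begin{lemma}\label{lem:thick}
Suppose that $f$ is not constant, $\ell\ge1$, and $\beta(\ell)\le1/2$. Then there
is a function $g:\Omega\to\mathbb R$ such that
\[
\Var g\ge\tfrac14\ell^2\Var f,\qquad |\Cov(f,g)|\ge\tfrac14\ell\Var f,
\]
and $|g(x)-g(x')|\le\mathbf 1[j\in R_\ell(x)]$ whenever $x\sim_j x'$.
\end{lemma}

\begin{proof}
If $R_\ell(x)=\emptyset$, then $f$ is constant on the ball of radius $\ell$
around $x$. So there is an outcome $o$ for which
$g(x)=\min\{\dist(x,f^{-1}(o)),\ell\}$ equals $\ell$ with probability at least
$1/4$. Since $\Pr[g=0]=\Pr[f=o]\ge\Var f$, the two inequalities follow from
$\Var g\ge\ell^2\Pr[g=0]\Pr[g=\ell]$ and $|\Cov(f,g)|=\Pr[f=o]\,\E g$.

A change of one ballot changes $g$ by at most 1. Suppose that $x\sim_j x'$ and
$g(x)<g(x')$, and let $y\in f^{-1}(o)$ be at distance $g(x)<\ell$ from $x$. As in
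the previous proof, $y_j=x_j$, and setting ballot $j$ of $y$ to $x'_j$ takes $y$
out of $f^{-1}(o)$. So $j$ is critical at $y$, and $d_j(x')=d_j(x)<\ell$.
\end{proof}

For the second case, sharing equally among the voters in $R_\ell(x)$ would not
work, since one ballot can enlarge this set enormously. We average over the
radius, so that the logarithms of the growth rates telescope. This device is
familiar from random partitions of metric spaces (see Fakcharoenphol, Rao, and
Talwar 2004). Lemma~\ref{lem:local} lets us avoid the logarithmic loss that
usually comes with it.

\begin{lemma}\label{lem:shares}
Let $\ell\ge1$. Let $w_1,\dots,w_n\ge0$ be weights, with $w_i>0$ whenever
$p_i(2\ell+1)>0$, and let $V(x)=\sum_{i\in R_{2\ell+1}(x)}w_i$. There are
nonnegative functions $\Phi_i$ and $h_j$ on $\Omega$ such that
\begin{itemize}
\item[(a)] $\Phi_i(x)=0$ unless $i\in R_{2\ell}(x)$, and $\sum_i\Phi_i(x)=1$ if
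$R_\ell(x)\ne\emptyset$;
\item[(b)] $\sum_i|\Phi_i(x)-\Phi_i(x')|\le h_j(x)$ whenever $x\sim_j x'$;
\item[(c)] $\sum_j w_jh_j(x)\le 8V(x)/\ell$ and
$\sum_j w_jh_j(x)^2\le 80V(x)/\ell^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $V_t(x)=\sum_{i\in R_t(x)}w_i$. Let $u_t(x)$ be the vector whose $i$th entry
is $w_i/V_t(x)$ if $i\in R_t(x)$ and $0$ otherwise, and put
\[
\Phi(x)=\frac1\ell\sum_{t=\ell+1}^{2\ell}u_t(x).
\]
Part (a) is immediate.

Fix $x\sim_j x'$, and write $d_j$, $V_t$, and $V$ for their values at $x$. By
Lemma~\ref{lem:local}, $u_t(x)=u_t(x')$ for $t<d_j$. For $t=d_j$ and $t=d_j+1$
we use the trivial bound $\|u_t(x)-u_t(x')\|_1\le2$. For $d_j+2\le t\le2\ell$,
the set $R_{t-1}(x)$ contains $j$, and both $R_t(x)$ and $R_t(x')$ lie between
$R_{t-1}(x)$ and $R_{t+1}(x)$. So $u_t(x)$ and $u_t(x')$ are probability vectors
that give at least $w_i/V_{t+1}$ to each $i\in R_{t-1}(x)$. Hence
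\[
\|u_t(x)-u_t(x')\|_1\le2\Big(1-\frac{V_{t-1}}{V_{t+1}}\Big)
\le2\ln\frac{V_{t+1}}{V_{t-1}}.
\]
Summing over $t$, we see that (b) holds with
\[
h_j(x)=\frac4\ell\Big(1+\ln\frac{V}{V_{d_j+1}}\Big)
\quad\text{if } j\in R_{2\ell+1}(x),
\]
and $h_j(x)=0$ otherwise.

For (c), list the voters in $R_{2\ell+1}(x)$ in order of increasing $d_j$. The
total weight of the list up to and including $j$ is at most $V_{d_j+1}$. Since
$1+\ln(V/s)$ decreases in $s$, for $q=1,2$ we have
\[
\sum_{j\in R_{2\ell+1}(x)}w_j\Big(1+\ln\frac V{V_{d_j+1}}\Big)^q
\le\int_0^V\Big(1+\ln\frac Vs\Big)^q ds .
\]
The integral is $2V$ for $q=1$ and $5V$ for $q=2$.
\end{proof}

\subsection{A covariance bound}

Let $\E_j$ denote averaging over ballot $j$, let $L_jG=G-\E_jG$, and let
\[
P_t=\exp\Big(-t\sum_jL_j\Big)=\prod_j(\E_j+e^{-t}L_j)
\]
be the noise operator. Put
\[
\rho=\frac1{2\ln(1/\pi)},\qquad w(p)=\frac1{1+\rho\ln(1/p)},\qquad w(0)=0 .
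\]
Since $\pi\le1/2$, we have $\rho<1$. We need the hypercontractive inequality
\begin{equation}\label{eq:hyper}
\|P_tG\|_2\le\|G\|_{1+e^{-2\rho t}}\qquad(t\ge0).
\end{equation}
For fair votes, this is due to Bonami (1970). In general, Diaconis and
Saloff-Coste (1996) show that it holds with $\rho$ replaced by
$2(1-2\pi)/\ln(1/\pi-1)$, read as 1 when $\pi=1/2$. This quantity is at least
$\rho$.

The next lemma adapts the semigroup proof of Talagrand's inequality (see
Cordero-Erausquin and Ledoux 2012) to two families of functions.

\begin{lemma}\label{lem:cov}
Let $(F_i)$ and $(G_i)$ be finite families of functions on $\Omega$. For each
$j$, let $A_j$ be an event of probability $q_j$ that does not depend on ballot
$j$. Suppose that, whenever $x\sim_j x'$,
\[
\sum_i|F_i(x)-F_i(x')|\le h_j(x)
\quad\text{and}\quad
\max_i|G_i(x)-G_i(x')|\le\lambda\mathbf 1_{A_j}(x).
\]
Then
\begin{align}
\sum_i\Cov(F_i,G_i)&\le\lambda\sum_j\E h_j,\label{eq:cov1}\\
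\sum_i\Cov(F_i,G_i)&\le8\lambda\Big(\sum_jw(q_j)\,q_j\Big)^{1/2}
\Big(\sum_jw(q_j)\,\E h_j^2\Big)^{1/2}.\label{eq:cov2}
\end{align}
\end{lemma}

\begin{proof}
The $L_j$ are orthogonal projections that commute with $P_t$. Differentiating
$\E[F\,P_tG]$ in $t$ therefore gives
\[
\Cov(F,G)=\int_0^\infty\sum_j\E[L_jF\cdot P_tL_jG]\,dt .
\]
By hypothesis, $\sum_i|L_jF_i|\le h_j$ and $|L_jG_i|\le\lambda\mathbf 1_{A_j}$.
The $j$th factor of $P_t$ multiplies $L_jG_i$ by $e^{-t}$ and fixes
$\mathbf 1_{A_j}$, and the other factors preserve positivity. So
$|P_tL_jG_i|\le\lambda e^{-t}P_t\mathbf 1_{A_j}$, and
\[
\sum_i\Cov(F_i,G_i)\le\lambda\sum_j\int_0^\infty
e^{-t}\,\E[h_j\,P_t\mathbf 1_{A_j}]\,dt .
\]
This gives (\ref{eq:cov1}).

For (\ref{eq:cov2}), assume that $q_j>0$ and let $\Lambda=\ln(1/q_j)$. By
(\ref{eq:hyper}),
$\|P_t\mathbf 1_{A_j}\|_2\le\sqrt{q_j}\,e^{-\Lambda\tanh(\rho t)/2}$. Since
$\tanh u\ge\frac12\min\{u,1\}$,
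\[
\int_0^\infty e^{-t}e^{-\Lambda\tanh(\rho t)/2}\,dt
\le\frac1{1+\rho\Lambda/4}+e^{-\Lambda/4}\le8w(q_j).
\]
So the sum of the covariances is at most
$8\lambda\sum_jw(q_j)\sqrt{q_j}\,\|h_j\|_2$, and the Cauchy--Schwarz inequality
completes the proof.
\end{proof}

\subsection{Responsibility}

Let
\[
D(k)=\sum_iw(p_i(k))\,p_i(k)=\sum_i\frac{p_i(k)}{1+\rho\ln(1/p_i(k))}.
\]
We first compare the shares at one scale with near-criticality at a larger
scale. The second inequality below is used in Section~\ref{sec:blame}.

\begin{lemma}\label{lem:twoscale}
Suppose that $\ell\ge1$, $K\ge3\ell$, and $p_i(K)\le1/2$ for all $i$. Then
\[
\beta(\ell)\,\ell K\le430\,D(K)
\quad\text{and}\quad
\beta(\ell)\,\ell K\le48\,S(3\ell).
\]
\end{lemma}

\begin{proof}
Write $\clip(u)=\max\{0,\min\{u,1\}\}$, and let
\[
G_i=\clip\Big(\frac{K-1-d_i}{K-2\ell}\Big).
\]
Then $G_i=1$ if $i\in R_{2\ell}$ and $G_i=0$ if $i\notin R_K$, so
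$\E G_i\le1/2$. If $x\sim_j x'$ and $G_i(x)\ne G_i(x')$, then one of $d_i(x)$ and
$d_i(x')$ is at most $K-2$, so $j\in R_K(x)$ by Lemma~\ref{lem:local}. Thus the
$G_i$ satisfy the hypothesis of Lemma~\ref{lem:cov} with $\lambda=3/K$ and
$A_j=\{x:j\in R_K(x)\}$.

For any choice of weights, the shares of Lemma~\ref{lem:shares} satisfy
$\Phi_iG_i=\Phi_i$. Hence
\[
\sum_i\Cov(\Phi_i,G_i)=\sum_i(\E\Phi_i)(1-\E G_i)\ge\beta(\ell)/2 .
\]
With the weights $w_j=w(p_j(K))$, we have $\E V\le D(K)$, and (\ref{eq:cov2})
bounds the left side by $24\sqrt{80}\,D(K)/(\ell K)$. With the weights $w_j=1$,
we have $\E V\le S(3\ell)$, and (\ref{eq:cov1}) bounds it by
$24\,S(3\ell)/(\ell K)$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For every rule $f$ and every $k\ge1$, either $p_i(k)>1/2$ for some voter $i$, or
\[
\sum_{i=1}^n\frac{p_i(k)}{1+\rho\ln(1/p_i(k))}\ \ge\ \frac{k^2\Var f}{1100}.
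\]
\end{theorem}

\begin{proof}
Assume that $f$ is not constant and that $p_i(k)\le1/2$ for all $i$. Suppose that
a function $g$ satisfies $|g(x)-g(x')|\le\mathbf 1[j\in R_k(x)]$ whenever
$x\sim_j x'$. Applying (\ref{eq:cov2}) with both families equal to $\{g\}$ gives
\begin{equation}\label{eq:var}
\Var g\le8D(k).
\end{equation}
Taking $g=f$ proves the theorem for $k\le2$.

For $k\ge3$, let $\ell=\lfloor k/3\rfloor\ge k/5$. If $\beta(\ell)\le1/2$, we
apply (\ref{eq:var}) to the function of Lemma~\ref{lem:thick} and obtain
\[
D(k)\ge\frac{\ell^2\Var f}{32}\ge\frac{k^2\Var f}{800}.
\]
If $\beta(\ell)>1/2$, then Lemma~\ref{lem:twoscale} with $K=k$ gives
$D(k)\ge\ell k/860\ge k^2/4300$. This suffices, since $\Var f\le1/4$.
\end{proof}

The first alternative is needed, as a dictatorship shows.

\begin{corollary}\label{cor:main}
Let $f$ be a nonconstant rule.
\begin{itemize}
\item[(a)] For any independent ballots, if $k\ge24\sqrt{n/\Var f}$, then
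$p_i(k)>1/2$ for some voter $i$.
\item[(b)] There is an absolute constant $c>0$ such that, for fair votes and
every $1\le k\le\sqrt n$, some voter $i$ satisfies
\[
\Pr[r_i\ge1/k]\ \ge\ c\,\Var(f)\,\frac{k^2}n\ln\frac{en}{k^2}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
If (a) failed, we would have $n/2\ge D(k)\ge576n/1100$, which is false.

For (b), let $z=k^2/n$ and $p=\max_ip_i(k)$. By Lemma~\ref{lem:translate}, it is
enough to bound $p$. If $p\ge\sqrt z/2$ we are done, since $\sqrt z\ln(e/z)$ is
bounded on $(0,1]$. Otherwise $p<1/2$ and $\ln(1/p)\ge\frac12\ln(e/z)$, so
Theorem~\ref{thm:main} gives
$p\ge\frac\rho2\ln(e/z)\cdot z\Var(f)/1100$.
\end{proof}

To show that these bounds are tight, we use a rule in the spirit of the tribes
rule.

\begin{example}\label{ex:district}
Suppose that the votes are fair. Choose $m\ge2$ disjoint districts of odd size
$b$, and ignore any remaining voters. Let $s_j$ be the sum of the votes in
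district $j$. Under the \emph{district rule}, the district with the largest
$|s_j|$ decides by majority, with ties resolved in favor of the smaller index.
Equivalently,
\[
f(x)=1\quad\text{iff}\quad\max_j(s_j-j/m)>\max_j(-s_j-j/m).
\]
The rule is monotone and satisfies $f(-x)=1-f(x)$, so $\Var f=1/4$.

Let $Y_j=(|s_j|-1)/2$ and $\Gamma_j=Y_j-\max_{l\ne j}Y_l$. One vote changes
$\Gamma_j$ by at most 1. Suppose that fewer than $|\Gamma_j|$ votes change. If
$\Gamma_j<0$, then district $j$ still does not decide. If $\Gamma_j>0$, then it
still decides, and with the same sign. So every voter $i$ in district $j$
satisfies
\begin{equation}\label{eq:gap}
1+d_i\ge|\Gamma_j| .
\end{equation}
\end{example}

\begin{lemma}\label{lem:gap}
If $\ell\ge1$ and $b\ge1000\,\ell^2\ln(2m)$, then $\Pr[\Gamma_j=g]\le3/(m\ell)$
for every integer $g$ with $|g|\le\ell$.
\end{lemma}

\begin{proof}
Let $\nu(y)=\Pr[Y_j=y]$. For $0\le y\le(b-1)/2$,
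\[
1\ge\frac{\nu(y+1)}{\nu(y)}=\frac{b-1-2y}{b+3+2y}\ge1-\frac{4(y+1)}b .
\]
Hence $\nu(y)\le2\nu(y+r)$ whenever $y\ge0$, $r\ge1$, and $8r(y+r)\le b$.

Let $y_0=\sqrt{b\ln(2m)/2}$. By Hoeffding's inequality,
$\Pr[Y_j\ge y_0]\le1/m$. Since $\nu$ is decreasing, $\nu(y)\le1/(m\ell)$ for
$y\ge y_0+\ell$. If instead $0\le y<y_0+\ell$ and $1\le r\le3\ell$, then
$8r(y+r)\le24\ell(y_0+4\ell)\le b$ by the assumption on $b$. So, for every
integer $z$,
\[
\nu(z+g)\le\frac1{m\ell}+\frac2\ell\sum_{g'=\ell+1}^{2\ell}\nu(z+g').
\]
Substitute $z=\max_{l\ne j}Y_l$, which is independent of $Y_j$, and take
expectations. The expectation of the sum is at most $\Pr[\Gamma_j>0]\le1/m$.
\end{proof}

\begin{theorem}\label{thm:tight}
For fair votes and every $1\le k\le\sqrt n$, there is a monotone rule with
$\Var f=1/4$ under which every voter satisfies
\[
\Pr[r_i\ge1/k]\le p_i(k)=O\Big(\frac{k^2}n\ln\frac{en}{k^2}\Big).
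\]
\end{theorem}

\begin{proof}
Let $N=n/k^2$. If $N$ is bounded, the estimate is trivial, and a dictatorship
will do. Otherwise, use the district rule with
$m=\lfloor N/(4000\ln N)\rfloor\ge2$, and let $b$ be the largest odd integer not
exceeding $n/m$. Then $b\ge n/(2m)\ge1000k^2\ln(2m)$. By (\ref{eq:gap}) and
Lemma~\ref{lem:gap}, a voter $i$ in district $j$ has
$p_i(k)\le\Pr[|\Gamma_j|\le k]\le9/m$.
\end{proof}

Taking $k$ to be a small multiple of $\sqrt n$ shows that the order $\sqrt n$ in
Corollary~\ref{cor:main}(a) is also optimal.

\section{The Diffusion of Blame}\label{sec:blame}

In this section the votes are fair. Let $T=\sum_i\E[1/(1+d_i)]$, so that
$T/2\le\sum_iB_i\le T$. Since $1/(1+d)=\sum_{k>d}1/(k(k+1))$ and $S$ is
nondecreasing, for every integer $q\ge1$ we have
\begin{equation}\label{eq:total}
T=\sum_{k\ge1}\frac{S(k)}{k(k+1)}\ \ge\ \sum_{k\ge1}\frac{S(qk)}{q\,k(k+1)}.
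\end{equation}
Theorem~\ref{thm:tight} uses a different rule for each $k$. To have low blame, a
single rule must do well at all scales at once.

\subsection{Rules that follow the popular vote}

Call $\psi:\Omega\to\mathbb R$ \emph{Lipschitz} if a change of one vote changes
it by at most 1. We show that correlation with a Lipschitz function has a cost
at every scale.

\begin{theorem}\label{thm:flux}
Let $\psi$ be Lipschitz, and suppose that $\gamma=\Cov(f,\psi)>0$. Then
\begin{equation}\label{eq:flux}
\gamma\le2k+\frac{8\,S(6k)}k\qquad\text{for every }k\ge1 .
\end{equation}
Consequently, $T\ge\frac\gamma{96}\ln\frac\gamma8$.
\end{theorem}

\begin{proof}
Write $\partial_jG(x)=\frac12\big(G(x^{j\to1})-G(x^{j\to-1})\big)$, where
$x^{j\to a}$ is $x$ with vote $j$ set to $a$. Suppose that $v=(v_1,\dots,v_n)$ is
a tuple of functions such that $v_j$ does not depend on $x_j$, and put
$\delta(v)=\sum_jx_jv_j$. Averaging over one or two coordinates at a time gives
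two standard identities (see Privault 2008):
\begin{align}
\sum_j\E[\partial_jf\cdot v_j]&=\E[f\,\delta(v)],\label{eq:parts}\\
\E\,\delta(v)^2&=\E\Big[\sum_jv_j^2
 +\sum_{i\ne j}\partial_iv_j\,\partial_jv_i\Big].\label{eq:isometry}
\end{align}

Let $a_j=\int_0^\infty e^{-t}P_t\partial_j\psi\,dt$. This function does not depend
on $x_j$, and comparing Fourier expansions shows that
$\gamma=\sum_j\E[\partial_jf\cdot a_j]$. We claim that, at every profile,
\begin{equation}\label{eq:a}
|a_j|\le\tfrac12\quad\text{and}\quad\sum_i(\partial_ia_j)^2\le\tfrac14 .
\end{equation}
The first bound holds because $|\partial_j\psi|\le1/2$. For the second, let
$\eta=e^{-t}$. Then $P_tG(x)=\E\,G(y)$, where the signs $y_i$ are independent
with means $\eta x_i$. The variables $(y_i-\eta x_i)/\sqrt{1-\eta^2}$ are
orthonormal, and the inner product of the $i$th of them with $G(y)$ is
$\eta^{-1}\sqrt{1-\eta^2}\,\partial_iP_tG(x)$. By Bessel's inequality,
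\[
\Big(\sum_i(\partial_iP_tG(x))^2\Big)^{1/2}
\le\frac{\eta}{\sqrt{1-\eta^2}}\,\|G\|_\infty .
\]
Taking $G=\partial_j\psi$ and integrating against $e^{-t}dt$ proves the claim.

We now cut $a$ into pieces that have few nonzero entries at each profile. Let
$\theta_j=\clip(1-d_j/k)$, and note that $\theta_j=1$ wherever
$\partial_jf\ne0$. Let $N_r=2^rk^2$ for $r\ge0$. Let $Z_r(x)$ be the $(N_r+1)$st
smallest of $d_1(x),\dots,d_n(x)$, or $\infty$ if $N_r\ge n$. One vote changes
$Z_r$ by at most 1. Put
\[
\chi_r=\clip\Big(\frac{Z_r-k-2}k\Big),\qquad
\phi_0=\chi_0,\qquad\phi_r=\chi_r-\chi_{r-1}\quad(r\ge1).
\]
The $\phi_r$ are nonnegative and sum to 1, and only finitely many are nonzero.
Define $v^r_j=a_j\,\theta_j\,\E_j\phi_r$, which does not depend on $x_j$. By
(\ref{eq:parts}),
\[
\gamma=\sum_r\E[f\,\delta(v^r)]\le\sum_r\E|\delta(v^r)| .
\]

Let $Q_r$ consist of the profiles within distance 2 of a profile where
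$\phi_r\ne0$, and let $J(x)=\{j:d_j(x)\le k\}$. Both $v^r_j(x)$ and
$\partial_iv^r_j(x)$ vanish unless $x\in Q_r$ and $j\in J(x)$. On $Q_r$ we have
$Z_r>k$, so $|J|\le N_r$. For $r\ge1$ we also have $Z_{r-1}<2k+4\le6k$ on $Q_r$,
so $|R_{6k}|>N_{r-1}$ there.

One vote changes $\theta_j\,\E_j\phi_r$ by at most $3/k$, so
$|\partial_iv_j^r|\le|\partial_ia_j|+1/k$. The key point is that a cross term in
(\ref{eq:isometry}) vanishes unless \emph{both} $i$ and $j$ lie in $J$. Hence,
by (\ref{eq:a}), the expression in brackets in (\ref{eq:isometry}) is at most
\[
\sum_{j\in J}(v^r_j)^2+\sum_{i,j\in J}(\partial_iv^r_j)^2
\le\frac{N_r}4+\frac{N_r}2+\frac{2N_r^2}{k^2}\le\frac{3N_r^2}{k^2}
\]
on $Q_r$, and is zero elsewhere. Since $\delta(v^r)$ also vanishes outside $Q_r$,
the Cauchy--Schwarz inequality gives $\E|\delta(v^r)|\le2N_r\Pr[Q_r]/k$.
Therefore
\[
\gamma\le2k+\frac2k\sum_{r\ge1}N_r\Pr\big[|R_{6k}|>N_{r-1}\big]
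\le2k+\frac8k\,\E|R_{6k}| ,
\]
which is (\ref{eq:flux}).

For $k\le\gamma/4$, it follows that $S(6k)\ge k\gamma/16$. By (\ref{eq:total})
with $q=6$,
\[
T\ge\frac\gamma{96}\sum_{1\le k\le\gamma/4}\frac1{k+1}
\ge\frac\gamma{96}\ln\frac\gamma8 .\qedhere
\]
\end{proof}

For example, if $f$ is monotone with total Banzhaf power $I=S(1)$, then
$\psi=\frac12\sum_ix_i$ gives $\gamma=I/4$. So the total blame is at least
$\frac I{768}\ln\frac I{32}$. The theorem also shows that the blame computed in
Example~\ref{ex:majority} cannot be improved by any rule that pays attention to
the popular vote.

\begin{corollary}\label{cor:majority}
Fix $\varepsilon>0$, and let $n$ be odd and sufficiently large. If $f$ agrees
with majority rule with probability at least $1/2+\varepsilon$, then the average
blame of the voters is at least $c\,\varepsilon^2\ln n/\sqrt n$, where $c>0$ is
an absolute constant.
\end{corollary}

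\begin{proof}
Let $s=\sum_ix_i$. The hypothesis says that $\E[f\sgn s]\ge\varepsilon$. Let
$a=\varepsilon\sqrt n/4$ and $\psi=\frac12\max\{-a,\min\{s,a\}\}$. This function
is Lipschitz and has mean 0. For large $n$, we have
$\Pr[|s|<a]\le(a+1)/\sqrt n\le\varepsilon/2$, so
\[
\Cov(f,\psi)\ge\frac a2\big(\varepsilon-\Pr[|s|<a]\big)
\ge\frac{\varepsilon^2\sqrt n}{16}.
\]
The result now follows from Theorem~\ref{thm:flux}.
\end{proof}

\subsection{Arbitrary rules}

Without the constraint of Corollary~\ref{cor:majority}, majority rule is not
optimal. Its factor of $\log n$ comes from close elections, in which everyone is
nearly critical at once. Under the district rule, a close election typically
implicates only two districts.

\begin{theorem}\label{thm:upper}
For all sufficiently large $n$, there is a monotone rule with $\Var f=1/4$ under
which every voter has blame $O(\sqrt{\log n/n})$.
\end{theorem}

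\begin{proof}
Use the district rule with $m=\lceil\ln n\,\ln\ln n\rceil$, and let $b$ be the
largest odd integer not exceeding $n/m$. Put
\[
\ell=\Big\lfloor\sqrt{b/(1000\ln(2m))}\Big\rfloor,\qquad a=\sqrt{b\ln m}.
\]
A standard normal variable exceeds $\sqrt{\ln m}$ with probability
$m^{-1/2-o(1)}$. The error in the Berry--Esseen theorem is $O(b^{-1/2})$, so
$\Pr[|s_l|\ge a]\ge m^{-2/3}$ for large $n$. Thus
\[
\Pr\Big[\max_{l\ne j}|s_l|<a\Big]\le\exp\big(-(m-1)m^{-2/3}\big).
\]
By Hoeffding's inequality, $\Pr[|s_j|\ge a/2]\le2m^{-1/8}$. It follows that
$\Pr[|\Gamma_j|<a/4]=O(m^{-1/8})$.

Let $i$ be a voter in district $j$. We use (\ref{eq:gap}) and consider separately
the ranges $|\Gamma_j|\le\ell$, $\ell<|\Gamma_j|<a/4$, and $|\Gamma_j|\ge a/4$.
Applying Lemma~\ref{lem:gap} in the first range, we get
\[
B_i\le\E\frac1{\max\{1,|\Gamma_j|\}}
=O\Big(\frac{\ln n}{m\ell}+\frac{m^{-1/8}}\ell+\frac1a\Big).
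\]
The middle term is $O(1/a)$, since $a/\ell=O(\ln m)$. The other two terms have
orders $\ln n\sqrt{\ln m/(mn)}$ and $\sqrt{m/(n\ln m)}$. Since
$m/\ln m=\Theta(\ln n)$, both are $O(\sqrt{\ln n/n})$.
\end{proof}

Corollary~\ref{cor:main}(a) shows that blame is $\Omega(1/\sqrt n)$ when both
outcomes have constant probability. Combining different scales shows that this
rate cannot be attained.

\begin{theorem}\label{thm:lower}
For every $v>0$ there is a $c>0$ such that, for all sufficiently large $n$, every
rule with $\Var f\ge v$ has a voter with blame at least $c\sqrt{\ln\ln n/n}$.
\end{theorem}

\begin{proof}
Let $C=\max_i\E[1/(1+d_i)]$. By Lemma~\ref{lem:translate}, it is enough to bound
$C$, and we may assume that $C\le n^{-1/3}$. Let $K=\lfloor1/(2C)\rfloor$, so that
$K\ge1/(4C)\ge n^{1/3}/4$. By Markov's inequality, $p_i(K)\le KC\le1/2$ for all
$i$.

The function $\beta$ is nondecreasing, with $\beta(0)=0$ and $\beta(n)=1$. Let
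$\ell_0$ be the largest integer such that $\beta(\ell_0)\le1/2$.

Suppose first that $\ell_0\le K/\sqrt{\ln K}$. For $\ell_0<\ell\le K/3$,
Lemma~\ref{lem:twoscale} gives $S(3\ell)\ge\ell K/96$. By (\ref{eq:total}) with
$q=3$,
\[
T\ge\frac K{288}\sum_{\ell_0<\ell\le K/3}\frac1{\ell+1}=\Omega(K\ln\ln K).
\]

Suppose instead that $\ell_0>K/\sqrt{\ln K}$. Let $g$ be the function given by
Lemma~\ref{lem:thick} for $\ell_0$. One of $g$ and $-g$ is a Lipschitz function
whose covariance with $f$ is at least $vK/(4\sqrt{\ln K})$. So
$T=\Omega(vK\sqrt{\ln K})$ by Theorem~\ref{thm:flux}.

In both cases $nC\ge T\ge c'(\ln\ln n)/C$, where $c'>0$ depends only on $v$. The
theorem follows.
\end{proof}

\section{Discussion}\label{sec:discussion}

Our results limit what design can achieve. When an uncertain outcome is
determined by $n$ independent fair votes, some voter has degree of
responsibility $\Omega(1/\sqrt n)$ with constant probability. The voters
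therefore cannot reproduce the blame of $1/n$ that an outside lottery gives a
firing squad. Read as a statement about fault tolerance,
Corollary~\ref{cor:main} says how often some fixed component of a system must be
fewer than $k$ faults away from being a single point of failure.

The assumptions matter. If all voters copy one fair coin, then under majority
rule each has degree of responsibility $2/(n+1)$, so some independence is
needed. Our models also have no endogenous variables between the ballots and the
outcome. Such variables allow one cause to preempt another, and
Lemma~\ref{lem:translate} can then fail. We have not proved a lower bound for
those models.

Two questions remain within our setting. The first concerns the logarithmic
factor in Theorem~\ref{thm:main}, which weakens when some ballots are very
unlikely. For $k=1$, Bourgain et al.\ (1992) obtain the bound
$\Omega(\log n/n)$ with no dependence on $\pi$, and we expect that this
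dependence can be removed for every $k$. The second is the exact order of the
least possible blame. Theorems~\ref{thm:upper} and~\ref{thm:lower} place it
between $\sqrt{\log\log n/n}$ and $\sqrt{\log n/n}$. We conjecture that the upper
bound is the right one.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Banzhaf, J.~F. (1965). Weighted voting doesn't work: a mathematical
analysis. \emph{Rutgers Law Review 19}, 317--343.

\item Ben-Or, M. and N.~Linial (1985). Collective coin flipping, robust voting
schemes and minima of Banzhaf values. In \emph{Proc.\ 26th IEEE Symposium on
Foundations of Computer Science}, pp.\ 408--416.

\item Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de
$L^p(G)$. \emph{Annales de l'Institut Fourier 20}(2), 335--402.

\item Bourgain, J., J.~Kahn, G.~Kalai, Y.~Katznelson, and N.~Linial (1992). The
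influence of variables in product spaces. \emph{Israel Journal of Mathematics
77}, 55--64.

\item Chockler, H. and J.~Y. Halpern (2004). Responsibility and blame: a
structural-model approach. \emph{Journal of Artificial Intelligence Research
22}, 93--115. Preprint on arXiv, December 2003.

\item Chockler, H., J.~Y. Halpern, and O.~Kupferman (2008). What causes a system
to satisfy a specification? \emph{ACM Transactions on Computational Logic
9}(3).

\item Cordero-Erausquin, D. and M.~Ledoux (2012). Hypercontractive measures,
Talagrand's inequality, and influences. In \emph{Geometric Aspects of Functional
Analysis}, Lecture Notes in Mathematics 2050, pp.\ 169--189. Springer.

\item Diaconis, P. and L.~Saloff-Coste (1996). Logarithmic Sobolev inequalities
for finite Markov chains. \emph{Annals of Applied Probability 6}(3), 695--750.

\item Fakcharoenphol, J., S.~Rao, and K.~Talwar (2004). A tight bound on
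approximating arbitrary metrics by tree metrics. \emph{Journal of Computer and
System Sciences 69}(3), 485--497.

\item Halpern, J.~Y. and J.~Pearl (2001). Causes and explanations: a
structural-model approach. Part I: Causes. In \emph{Proc.\ 17th Conference on
Uncertainty in Artificial Intelligence}, pp.\ 194--202.

\item Harper, L.~H. (1966). Optimal numberings and isoperimetric problems on
graphs. \emph{Journal of Combinatorial Theory 1}, 385--393.

\item Kahn, J., G.~Kalai, and N.~Linial (1988). The influence of variables on
Boolean functions. In \emph{Proc.\ 29th IEEE Symposium on Foundations of
Computer Science}, pp.\ 68--80.

\item Meliou, A., W.~Gatterbauer, K.~F. Moore, and D.~Suciu (2010). The
complexity of causality and responsibility for query answers and non-answers.
\emph{Proceedings of the VLDB Endowment 4}(1), 34--45.

\item Penrose, L.~S. (1946). The elementary statistics of majority voting.
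\emph{Journal of the Royal Statistical Society 109}, 53--57.

\item Privault, N. (2008). Stochastic analysis of Bernoulli processes.
\emph{Probability Surveys 5}, 435--483.

\item Przyby{\l}owski, T. (2024). KKL theorem for the influence of a set of
variables. arXiv:2404.00084.

\item Talagrand, M. (1994). On Russo's approximate zero-one law. \emph{Annals of
Probability 22}(3), 1576--1587.
\end{list}

\end{document}
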